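# The computational price of double-estimation-friendly inference in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can be correct and easy to fit, and still be hard to use for inference. We study tests of $X\perp\!\!\!\perp Y\mid Z$ that are double-estimation-friendly (DEF) in the sense of Shah and Bühlmann: they must be valid if a model for either $\mathbb E(X\mid Z)$ or $\mathbb E(Y\mid Z)$ holds, whatever the form of the other regression. We take i.i.d. data with sub-Gaussian errors and $p=\lfloor n^\kappa\rfloor$ standard Gaussian covariates, $0<\kappa<1$. The models are single-index models whose unknown link has slope between two positive constants and smoothness $\alpha\in[1,2]$.

We show that the smallest partially linear effect that a DEF test can detect is $n^{-1/2}+(p/n)^{(\alpha+1)/2}$, up to logarithmic factors. If the continuous learning with errors problem is hard, the answer for polynomial-time tests is $n^{-1/2}+(p/n)^{\alpha/2}$, up to arbitrarily small powers of $n$. Feasible computation thus costs one derivative. For Lipschitz links, root-$n$ DEF tests exist for all $\kappa<1/2$, but under the hardness assumption they run in polynomial time for no $\kappa>0$. For these links the same conclusions hold in sparse models with polynomially many covariates. Along a subsequence of sample sizes, a gap also occurs in a parametric model with one fixed, known link.

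## 1 Introduction

Shah and Bühlmann (2023) observed that the $t$-test for the significance of $X$ in a regression of $Y$ on $(X,Z)$ remains a valid test of $X\perp\!\!\!\perp Y\mid Z$ as long as one of $X$ and $Y$ follows a linear model in $Z$. They called such procedures *double-estimation-friendly* (DEF), and built a version for sparse high-dimensional models from two square-root Lasso fits. Among the questions they left open is how much power a test must give up in order to be DEF.

For their linear models the protection costs very little. In this article we determine its cost when the link function is also unknown. The largest part of the cost turns out to be computational.

**Unknown links and the $t$-test.** Suppose $Z$ is standard Gaussian of dimension $p=\lfloor n^{0.4}\rfloor$. For each of $X$ and $Y$ we postulate a regression function $u(\beta^TZ)$, where all that is known of $u$ is that its slope lies between two positive constants. Such a model is easy to fit. A single matrix–vector product estimates $\beta$ at the rate $\sqrt{p/n}$, and what remains is a one-dimensional regression. Our results give the following.

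- If both models hold, a least squares calculation yields a test that detects effects of order $n^{-1/2}$.
- If only one holds, and we do not know which, there is still a valid test that detects effects of order $n^{-1/2}$.
- Under a standard assumption from lattice cryptography, every *polynomial-time* test with this validity is asymptotically powerless against some effects of size at least $n^{-0.31}$.

The alternatives in the last statement are very simple. The variable $X$ is a fair coin independent of $Z$, and $Y$ follows a homoscedastic linear model in $(X,Z)$. The ordinary $t$-test rejects them with probability tending to one. A fast DEF test cannot, because it is unable to tell them from null distributions that it has undertaken to protect against.

More generally, we find the exponent of the detection boundary, with and without a limit on computation, for links of any smoothness $\alpha\in[1,2]$ (Theorem 1). With $p=\lfloor n^\kappa\rfloor$, effects of order $n^{-1/2}$ are detectable when $\kappa$ is below the value in the following table. In the last two rows they are not detectable when $\kappa$ is above it; for the last row this uses the lattice assumption.

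| Requirement on the test | General $\alpha$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Valid if both models hold; polynomial time | $1-1/(2\alpha)$ | $1/2$ | $3/4$ |
| DEF | $1-1/(\alpha+1)$ | $1/2$ | $2/3$ |
| DEF; polynomial time | $1-1/\alpha$ | $0$ | $1/2$ |

### 1.1 Relation to double robustness

The bias of a doubly robust procedure is usually bounded by the product of two estimation errors (Chernozhukov et al., 2018; Shah and Peters, 2020). If one regression is arbitrary, the bound is of first order in the error of the other. The product cannot be improved when nothing is known beyond the accuracy of the two fits (Balakrishnan, Kennedy and Wasserman, 2023).

Much work has shown that knowing a model for one regression reduces the bias to second order. Athey, Imbens and Wager (2018) treat sparse linear outcome models, and Wang and Shah (2024) sparse logistic propensity models. Liu, Wang and Wang (2023) allow either of two sparse generalised linear models with known, twice differentiable links to hold. Hirshberg and Wager (2021) treat convex classes.

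The closest result to ours is that of Gu, Yin, Cai and Fan (2026). They consider a bounded partially linear model with an arbitrary treatment regression and a general outcome class. When that class is correct and has critical radius $\delta_n$, they obtain the rate $n^{-1/2}+\delta_n^2$. Gu (2026) and Hu and Simchi-Levi (2026) develop the theory for two classes.

The estimator of Gu et al. solves a programme containing a supremum over differences of functions in the class. It is natural to ask whether a second-order rate can be reached in polynomial time whenever the class is easy to fit. Under the lattice assumption, our results show that it cannot. For Lipschitz links the first-order rate $\sqrt{p/n}$ is essentially the best available to any polynomial-time method.

Our upper bound without computational constraints agrees with the rate of Gu et al. when $\alpha=1$, although our variables are unbounded. For $\alpha>1$ it replaces the term $p/n$ by a smaller one.

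### 1.2 Other related work

Our pilot estimate of the index goes back to Brillinger (1983) and Li and Duan (1989). Our fast test is a form of subclassification on a fitted score (Rosenbaum and Rubin, 1984). Lower bounds in which two regressions share a rapid oscillation are familiar from Robins and Ritov (1997), Robins et al. (2009) and Shah and Peters (2020). Cai and Guo (2017) give the corresponding limits for sparse linear models. All of those bounds are information-theoretic.

Continuous learning with errors (CLWE) was introduced by Bruna, Regev, Song and Tang (2021). It has been used to show that periodic neurons are hard to learn (Song, Zadik and Bruna, 2021), and that misspecified halfspaces and ReLUs are hard to fit (Diakonikolas, Kane and Ren, 2023; Tiegel, 2023). Damian et al. (2024) describe links for which recovering the index is computationally hard. In these works the model of interest is itself hard to fit.

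Here the correct model is easy to fit, and its response reveals the hidden direction almost exactly. A reduction must therefore produce this response without knowing the direction. We hide the cryptographic secret inside the estimation error of the index, using a decomposition of Gaussian noise of the kind employed by Brakerski and Döttling (2020).

### 1.3 Organisation of the paper

Section 2 treats the case $p<n$. It states the main result, describes the tests and the lower bounds, and then considers known links. Section 3 covers sparse high-dimensional models, and Section 4 is a discussion. All proofs are in the appendix.

## 2 Moderate dimensions

### 2.1 Single-index models

Fix constants $K\ge4$, $\alpha\in[1,2]$, $\kappa\in(0,1)$ and $\delta\in(0,1/2)$, all treated as known. Put
$$p=\lfloor n^\kappa\rfloor,\qquad \Delta=\sqrt{p/n},\qquad \ell=\log n .$$
Let $\mathcal U$ be the set of continuously differentiable $u:\mathbb R\to\mathbb R$ with
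$$|u(0)|\le K,\qquad K^{-1}\le u'\le K,\qquad |u'(t)-u'(t')|\le K|t-t'|^{\alpha-1}\quad(t\ne t').$$
For $\alpha=1$ the last condition is redundant. The model $\mathcal F$ consists of the affine functions on $\mathbb R^p$ together with the functions $z\mapsto u(\beta^Tz)$, where $u\in\mathcal U$ and $\|\beta\|_2=1$.

We observe $n$ independent copies of $(X,Y,Z)$. Write
$$f(Z)=\mathbb E(Y\mid Z),\quad g(Z)=\mathbb E(X\mid Z),\quad \varepsilon=Y-f(Z),\quad \xi=X-g(Z).$$
We use the following conditions.

- **(A)** $Z\sim\mathcal N_p(0,I)$. Each of $\mathbb EX^2$, $\mathbb EY^2$, $\mathrm{Var}(X\mid Y,Z)$ and $\mathrm{Var}(Y\mid X,Z)$ is at most $K$. For $\zeta\in\{\xi,\varepsilon\}$ we have $\mathrm{Var}(\zeta\mid Z)\ge1/K$ and $\mathbb E(e^{t\zeta}\mid Z)\le e^{Kt^2/2}$ for all $t$.
- **(Y$_\theta$)** $f\in\mathcal F$ and $\mathbb E(Y\mid X,Z)=f(Z)+\theta\xi$.
- **(X$_\theta$)** $g\in\mathcal F$ and $\mathbb E(X\mid Y,Z)=g(Z)+\theta\varepsilon$.

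The null $\mathcal P_0$ is the set of laws that satisfy (A) and $X\perp\!\!\!\perp Y\mid Z$, and have $f\in\mathcal F$ or $g\in\mathcal F$. The alternative $\mathcal P(\rho)$ is the set of laws that satisfy (A) and one of (Y$_\theta$) and (X$_\theta$) for some $|\theta|\ge\rho$. Thus in both, one regression is restricted only through its second moment. We say that possibly randomised tests $\phi_n$ *detect* $\rho_n$ if
$$\limsup_n\sup_{P\in\mathcal P_0}\mathbb E_P\phi_n\le\delta,\qquad \liminf_n\inf_{P\in\mathcal P(\rho_n)}\mathbb E_P\phi_n\ge1-\delta .$$

A polynomial-time algorithm may be randomised and may use polynomially many bits of advice depending on the size of the problem. It reads real inputs to polynomially many digits. Our computational lower bounds rest on the hardness of CLWE.

- **(L)** Fix any integer $c\ge1$. For $i\le k^c$ let $W_i\sim\mathcal N_k(0,I)$ and $e_i\sim\mathcal N(0,k^{-2c})$, and let $\mathsf s$ be uniform on the unit sphere of $\mathbb R^k$, all independent. Consider the *planted* input $(W_i,U_i)_i$ with
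$$U_i=\sqrt k\,\mathsf s^TW_i+e_i \bmod 1,$$
and the *uniform* input, in which the $U_i$ are i.i.d. uniform on $[0,1)$ and independent of the $W_i$. For every polynomial-time algorithm, the difference between its acceptance probabilities on the two inputs tends to zero as $k\to\infty$.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their notation the result requires $\gamma\ge2\sqrt k$ and $\gamma/\beta$ polynomially bounded; here $\gamma=\sqrt{2\pi k}$ and $\beta=\sqrt{2\pi}\,k^{-c}$. Gupte, Vafa and Vaikuntanathan (2022) relate CLWE to the usual learning with errors problem.

**Theorem 1.** *There are constants $c,C>0$, depending only on $K,\alpha,\kappa$ and $\delta$, for which the following hold.*

*(i) Some sequence of tests detects $C\{n^{-1/2}+\ell^{7}(p/n)^{(\alpha+1)/2}\}$. No sequence of tests detects $c\{n^{-1/2}+\ell^{-3}(p/n)^{(\alpha+1)/2}\}$.*

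*(ii) Some sequence of polynomial-time tests detects $C\{n^{-1/2}+\ell^{5}(p/n)^{\alpha/2}\}$. Under (L), for every $\eta>0$, no such sequence detects $cn^{-1/2}+n^{-\eta}(p/n)^{\alpha/2}$.*

*(iii) If the null and alternative are restricted to laws with both $f,g\in\mathcal F$, some sequence of polynomial-time tests detects $C\{n^{-1/2}+\ell^{9}(p/n)^{\alpha}\}$.*

### 2.2 Stratified and balanced tests

Set aside $m=\lceil n/\ell\rceil$ observations as a pilot sample. Let $\hat\beta^Y$ be the unit vector in the direction of the pilot average of $Z_iY_i$, or any unit vector if this average is zero. Define $\hat\beta^X$ likewise. The other $N=n-m$ observations form $(\mathbf X,\mathbf Y,\mathbf Z)$, and bold letters denote vectors of values on this sample.

Put $h=\Delta\ell^2$ and assign observation $i$ to the stratum $j(i)=\lfloor Z_i^T\hat\beta^Y/h\rfloor$. Let $\mathcal V^Y\subseteq\mathbb R^N$ be the space of vectors that are affine functions of $Z_i$ within each stratum. Define $\mathcal V^X$ in the same way from $\hat\beta^X$. Let $\mathbf Q$ be the orthogonal projection onto the complement of $\mathcal V=\mathcal V^X+\mathcal V^Y$.

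Both of our tests are based on an inner product of residuals, $S=(\mathbf R^X)^T\mathbf R^Y$, and an allowance $B$ for its bias. They reject when
$$|S|>B+K\sqrt{n/\delta}. \tag{1}$$

The *stratified* test takes
$$\mathbf R^X=\mathbf Q\mathbf X,\qquad \mathbf R^Y=\mathbf Q\mathbf Y,\qquad B=\ell nh^\alpha .$$
It needs only least squares, and so runs in polynomial time. When $f\in\mathcal F$, the part of $\mathbf f$ that survives the projection has root mean square $O(h^\alpha)$. An arbitrary $\mathbf g$ may be aligned with this remainder, which explains the choice of $B$.

The *balanced* test guards against such alignment. Let $\mathcal A^Y$ be the set of all possible remainders,
$$\mathcal A^Y=\Big\{\mathbf Q\big(u(b^TZ_i)\big)_{i\le N}:\ u\in\mathcal U,\ \|b\|_2=1,\ \|\mathbf Z(b-\hat\beta^Y)\|_\infty\le h\Big\}.$$
Define $\mathcal A^X$ similarly, and put $\mathcal A=\mathcal A^X\cup\mathcal A^Y\cup\{0\}$. Let
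$$\Lambda=\ell nh^{\alpha+1}+\sqrt n/\ell,\qquad \mathcal C=\Big\{r\in\mathcal V^\perp:\ \sup_{a\in\mathcal A}|r^Ta|\le\Lambda\Big\}.$$
The set $\mathcal C$ is closed, convex and symmetric. We take $\mathbf R^X$ and $\mathbf R^Y$ to be the Euclidean projections of $\mathbf Q\mathbf X$ and $\mathbf Q\mathbf Y$ onto $\mathcal C$, and set $B=\Lambda$. Lasso residuals are projections onto a polytope of the same form, so this is an analogue of the regularised partial correlation used by Shah and Bühlmann.

**Theorem 2.** *The following hold for both the stratified and the balanced test.*

*(i) The test (1) detects $5K\{B/n+K/\sqrt{n\delta}\}$.*

*(ii) If attention is restricted to laws with $f,g\in\mathcal F$, then (i) remains true with $B=\ell nh^{2\alpha}+\sqrt n/\ell$.*

*(iii) Suppose $B=o(\sqrt n)$. Take laws satisfying (A) and (Y$_\theta$) with $\theta=O(n^{-1/2})$, under which $\varepsilon-\theta\xi$ is $\mathcal N(0,\sigma^2)$ and independent of $(X,Z)$, for a fixed $\sigma>0$. Put*
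$$T=\frac{\sqrt N\,S}{\|\mathbf R^X\|_2\|\mathbf R^Y\|_2}.$$
*If $\theta=0$, then $T\to\mathcal N(0,1)$ in distribution. If $g\in\mathcal F$, then $T-\theta(n\mathbb E\xi^2)^{1/2}/\sigma\to\mathcal N(0,1)$ in distribution. The same holds with the roles of $X$ and $Y$ exchanged.*

For the balanced test, $B=o(\sqrt n)$ when $\kappa<1-1/(\alpha+1)$. With Gaussian errors, $T$ then has a standard normal null limit under either model. When both models hold, it also has the local power of an oracle who knows $f$ and $g$. However, $\mathcal C$ is defined by a supremum over a non-convex $p$-dimensional family. We show next that, under (L), no polynomial-time procedure can replace it.

### 2.3 Lower bounds on power

Take amplitudes $a,b\in[0,1/2]$, a frequency $\omega\ge1$ and $w\in\mathbb R^p$. Given $Z\sim\mathcal N_p(0,I)$ and a phase $V$, draw independently
$$X\in\{-1,1\}\text{ with mean }b\cos(2\pi V),\qquad Y\sim\mathcal N\big(w^TZ+a\cos(2\pi V),\,1\big). \tag{2}$$

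Let $P_w$ be the law of $(X,Y,Z)$ when $V=\omega w^TZ$. Under $P_w$ we have $X\perp\!\!\!\perp Y\mid Z$, and $Y$ follows a single-index model with a slightly rippled link.

Let $\bar P_w$ be the law when $V$ is uniform on $[0,1)$ and independent of $Z$. Under $\bar P_w$, $X$ is a fair coin independent of $Z$, $\mathrm{Var}(Y\mid X,Z)$ is constant, and
$$\mathbb E(Y\mid X,Z)=\theta X+w^TZ,\qquad\theta=ab/2 .$$

**Theorem 3.** *In each of the two cases below there are sequences $(a,b,\omega)$ and distributions $\pi_n$ on $\{w:0.9\le\|w\|_2\le1.1\}$ with the following properties. For large $n$ and all such $w$, we have $P_w\in\mathcal P_0$ and $\bar P_w\in\mathcal P(\theta_n)$, where $\theta_n=ab/2$. Moreover,*
$$\int\big(\mathbb E_{\bar P_w}\phi_n-\mathbb E_{P_w}\phi_n\big)\,d\pi_n(w)\to0. \tag{3}$$

*(i) We may take $\theta_n\ge c\,\ell^{-3}(p/n)^{(\alpha+1)/2}$ for an absolute constant $c>0$, with (3) holding for all tests.*

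*(ii) Assume (L) and let $\eta>0$. We may take $b=1/2$ and $\theta_n\ge n^{-\eta}(p/n)^{\alpha/2}$, with (3) holding for all polynomial-time tests.*

The two rates have a common origin. The linear part of $Y$ locates $w$ only to within a distance of order $\Delta$. It therefore says almost nothing about the phase $\omega w^TZ$ once $\omega$ is somewhat larger than $1/\Delta$. Smoothness then allows an amplitude $a$ of nearly $\Delta^\alpha$. An exhaustive search over $w$ would find the ripple in $X$ unless $nb^2\lesssim p$, which limits $b$ to about $\Delta$. A polynomial-time test cannot carry out this search, so $b$ may be a constant.

Part (ii) also limits estimation. Every $P_w$ and $\bar P_w$ is a partially linear model with a binary treatment, a propensity in $[1/4,3/4]$ and a nuisance function in $\mathcal F$. An estimator of the treatment effect with error $o_{\mathbb P}(\theta_n)$, uniformly over these laws, could be thresholded to give a test violating (3). Under (L), no polynomial-time estimator has this accuracy.

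### 2.4 Known links

The links in Theorem 3 change with $n$, as is usual in minimax bounds. The next result shows that the difficulty does not come from having to estimate the link.

**Theorem 4.** *Assume (L), and let $\kappa<1/2$ and $\eta>0$. There are a link $u\in\mathcal U$ not depending on $n$, an infinite set of sample sizes, and numbers $\theta_n\ge n^{-\eta}(p/n)^{\alpha/2}$ with the following property. Consider the model*
$$Y=\theta X+u(w^TZ)+\nu,\qquad 0.9\le\|w\|_2\le1.1,$$
*where $Z\sim\mathcal N_p(0,I)$, $\nu\sim\mathcal N(0,1)$ is independent of $(X,Z)$, and $X\in\{-1,1\}$ has an arbitrary propensity in $[1/4,3/4]$. Consider the alternatives in which $\theta=\theta_n$ and $X$ is a fair coin independent of $Z$. Along these sample sizes, every polynomial-time test of $\theta=0$ has worst-case power against these alternatives at most its size plus $o(1)$.*

If $1-1/\alpha<\kappa<1/2$ and $\eta$ is small, then $\sqrt n\,\theta_n\to\infty$ polynomially fast. The balanced test is valid under this null and detects these alternatives.

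## 3 High dimensions

Now let $\alpha=1$, $s=\lfloor n^\kappa\rfloor$ and $s\le p\le n^A$ for a fixed $A$. Let $\mathcal F$ consist of the constants and the functions $u(\beta^Tz)$, where $u\in\mathcal U$ and $\beta$ is a unit vector with at most $s$ non-zero entries.

We set $\Delta=\sqrt{s/n}$ and make three changes to Section 2.2.

1. Before normalising each pilot average, we keep only its $s$ entries of largest magnitude.
2. We let $\mathcal V^X$ and $\mathcal V^Y$ contain only the vectors that are constant within strata.
3. We require $b$ to be $s$-sparse in the definitions of $\mathcal A^X$ and $\mathcal A^Y$.

**Theorem 5.** *In this setting Theorem 2 holds for the modified tests. Theorems 1 and 3 hold with $\alpha=1$, with $s/n$ in place of $p/n$, and with $w$ supported on the first $s$ coordinates.*

Thus the condition $s\ll\sqrt n$, familiar from the debiased Lasso, is still the correct one for root-$n$ DEF testing at the level of exponents. Under (L), however, a polynomial-time DEF test needs effects of nearly $\sqrt{s/n}$. Up to logarithmic factors, this is the error of the pilot estimate of the index before any debiasing.

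## 4 Discussion

A DEF procedure has two jobs. It must fit the correct model, and it must make the residuals of the other variable nearly orthogonal to every error that this fit might have made. For sparse linear models the second job amounts to $p$ pairs of linear inequalities, which the Lasso enforces automatically. In general it is a search for correlations with an arbitrary response, and this can be much harder than fitting a well-specified model. Under (L), Theorem 3 shows that for single-index models no other approach avoids the difficulty.

The lower bounds apply to any larger family of distributions, so the Gaussian design only strengthens them. Our upper bounds do use this design, chiefly for the pilot estimate, and we have not tried to optimise their logarithmic factors. Matching upper bounds for $\alpha>2$ would need higher-order corrections. It would also be valuable to characterise the model classes that admit root-$n$ DEF tests in polynomial time.

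## Appendix A: Proofs

Throughout, $C$ denotes a constant that may change from line to line, and $n$ is large. Statements made "with high probability" hold with probability tending to one. They and the symbols $O_{\mathbb P}$, $o_{\mathbb P}$ are uniform over the laws considered. Note that $h\to0$ polynomially fast.

### A.1 Proof of Theorem 2

Let $\mathcal G$ be the $\sigma$-field generated by the pilot sample and $\mathbf Z$. The objects $\mathbf Q$, $\mathcal A$ and $\mathcal C$ are $\mathcal G$-measurable.

**Lemma 6.** *Under (A), the following hold with high probability.*

*(a) $\dim\mathcal V=o(n)$, and $\|a\|_2\le4Kh^\alpha\sqrt n$ for all $a\in\mathcal A$.*

*(b) The vectors $\sqrt\ell\,\mathbf Q\boldsymbol\xi$ and $\sqrt\ell\,\mathbf Q\boldsymbol\varepsilon$ lie in $\mathcal C$.*

*(c) If $f\in\mathcal F$, then $\mathbf Q\mathbf f\in\mathcal A$ and $\mathbf Q\mathbf Y\in\mathcal C$. The same holds for $g$ and $\mathbf X$.*

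*Proof.* (a) Given the pilot sample, the entries of $\mathbf Z\hat\beta^X$ and $\mathbf Z\hat\beta^Y$ are standard normal, whether or not the models hold. With high probability they are all bounded by $\ell$, and we work on this event. Each stratification then has at most $J=2\ell/h+2$ occupied strata. Hence
$$\dim\mathcal V\le2J(p+1)\le C\sqrt{np}=o(n).$$

Take $(u,b)$ as in the definition of $\mathcal A^Y$. Put $x_i=b^TZ_i/h-j(i)\in[-1,2]$ and
$$\varphi_j(x)=h^{-\alpha}\{u(jh+xh)-u(jh)-u'(jh)xh\},\qquad x\in[-1,2].$$
Then $\varphi_j(0)=0$ and $|\varphi_j'|\le2K$, so $|\varphi_j|\le4K$. The subtracted terms are affine in $Z_i$ within each stratum. Therefore
$$\mathbf Q\big(u(b^TZ_i)\big)_i=h^\alpha\mathbf Q\mathbf e,\qquad e_i=\varphi_{j(i)}(x_i). \tag{4}$$
The same representation holds for $\mathcal A^X$, and (a) follows.

(b) We bound the $\|\cdot\|_\infty$-entropy at scale $t\le8K$ of the set of vectors $\mathbf e$ in (4). Each of the at most $J$ functions $\varphi_j$ lies in a bounded Lipschitz class on $[-1,2]$, which has entropy at most $C/t$. The vector $(x_i)_i$ is a fixed vector plus $\mathbf Z(b-\hat\beta^Y)/h$. The latter lies in the $\|\cdot\|_\infty$-unit ball of a space of dimension at most $p$, which has entropy at most $p\log(1+C/t)$. Since the $\varphi_j$ are $2K$-Lipschitz, the total entropy is at most $C(J+p)/t$.

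Let $\boldsymbol\zeta$ be $\boldsymbol\xi$ or $\boldsymbol\varepsilon$. Given $\mathcal G$, its entries are independent, centred and sub-Gaussian. The process $\mathbf e\mapsto\boldsymbol\zeta^T\mathbf Q\mathbf e$ therefore has sub-Gaussian increments for the metric $\sqrt{Kn}\,\|\cdot\|_\infty$. Dudley's entropy integral (Vershynin, 2018, Theorem 8.1.3), applied to $\mathcal A^X$ and to $\mathcal A^Y$, gives
$$\mathbb E\Big(\sup_{a\in\mathcal A}|\boldsymbol\zeta^Ta|\ \Big|\ \mathcal G\Big)\le Ch^\alpha\sqrt{n(J+p)}\le C\big(\sqrt{n\ell h}+nh^{\alpha+1}\big)\le C\Lambda/\ell. \tag{5}$$
By Markov's inequality the supremum is at most $\Lambda/\sqrt\ell$ with high probability. As $\mathcal A\subseteq\mathcal V^\perp$, this proves (b).

(c) If $f$ is affine, then $\mathbf Q\mathbf f=0$. Otherwise $f(z)=u(\beta^Tz)$. Let $v$ be the pilot average of $Z_iY_i$. Gaussian integration by parts gives $\mathbb Ev=\lambda\beta$ with $\lambda=\mathbb Eu'(\beta^TZ)\ge1/K$. Also
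$$\mathbb E\|v-\lambda\beta\|_2^2\le\mathbb E(\|Z\|_2^2Y^2)/m\le Cp/m .$$
Hence $\|\hat\beta^Y-\beta\|_2\le2\|v-\lambda\beta\|_2/\lambda=O_{\mathbb P}(\Delta\sqrt\ell)$. Since $\mathbf Z$ is independent of the pilot sample,
$$\|\mathbf Z(\hat\beta^Y-\beta)\|_\infty=O_{\mathbb P}(\Delta\ell)=o_{\mathbb P}(h).$$
So $\mathbf Q\mathbf f\in\mathcal A^Y$ with high probability. In either case, (a) and (b) give
$$\sup_{a\in\mathcal A}|a^T\mathbf Q\mathbf Y|\le16K^2nh^{2\alpha}+\Lambda/\sqrt\ell\le\Lambda,$$
because $nh^{2\alpha}\le nh^{\alpha+1}\le\Lambda/\ell$. ∎

We now prove the theorem. Every null law satisfies (Y$_0$) or (X$_0$), so by symmetry we may assume (Y$_\theta$). Write $\mathbf R=\mathbf R^X$ and $\boldsymbol\nu=\boldsymbol\varepsilon-\theta\boldsymbol\xi$. For both tests $\mathbf R\in\mathcal V^\perp$ and $\|\mathbf R\|_2\le\|\mathbf X\|_2=O_{\mathbb P}(\sqrt n)$. By Lemma 6(c), $\mathbf R^Y=\mathbf Q\mathbf Y$ with high probability, and then
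$$S=\theta\,\mathbf R^T\boldsymbol\xi+\mathbf R^T\boldsymbol\nu+\mathbf R^T\mathbf Q\mathbf f. \tag{6}$$

*The third term* is at most $B$ in absolute value with high probability. For the stratified test this follows from Lemma 6(a), (c) and the Cauchy–Schwarz inequality. For the balanced test it holds because $\mathbf R\in\mathcal C$ and $\mathbf Q\mathbf f\in\mathcal A$.

*The second term.* Given $\mathcal G$ and $\mathbf X$, the vector $\mathbf R$ is fixed and the $\nu_i$ are independent and centred, with variance at most $K$. Thus $\mathbb E(\mathbf R^T\boldsymbol\nu)^2\le K^2n$, and
$$\mathbb P\big(|\mathbf R^T\boldsymbol\nu|>K\sqrt{n/\delta}\big)\le\delta .$$

*The first term.* Put $\mathbf M=\mathbf Q\mathbf X-\mathbf R$, so that
$$\mathbf R^T\boldsymbol\xi=\|\boldsymbol\xi\|_2^2-\boldsymbol\xi^T(\mathbf I-\mathbf Q)\boldsymbol\xi+\mathbf g^T\mathbf Q\boldsymbol\xi-\mathbf M^T\boldsymbol\xi .$$
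We have $\|\boldsymbol\xi\|_2^2=n\mathbb E\xi^2+o_{\mathbb P}(n)$. The next quadratic form is non-negative and has conditional mean at most $K\dim\mathcal V$ given $\mathcal G$. Also $\mathbb E(\mathbf g^T\mathbf Q\boldsymbol\xi)^2\le K^2n$.

For the stratified test $\mathbf M=0$. For the balanced test, the defining property of a convex projection gives, for every $r\in\mathcal C$,
$$\mathbf M^Tr\le\mathbf M^T\mathbf R\le\|\mathbf M+\mathbf R\|_2^2/4\le\|\mathbf X\|_2^2/4 .$$
Taking $r=\pm\sqrt\ell\,\mathbf Q\boldsymbol\xi$ shows that $\mathbf M^T\boldsymbol\xi=O_{\mathbb P}(n/\sqrt\ell)$. In both cases,
$$\mathbf R^T\boldsymbol\xi=n\mathbb E\xi^2+o_{\mathbb P}(n), \tag{7}$$
which exceeds $n/(2K)$ with high probability. Inserting the three bounds in (6) proves (i).

If $g\in\mathcal F$ as well, then $\mathbf R=\mathbf Q\mathbf X$ with high probability for both tests. The third term of (6) becomes
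$$(\mathbf Q\mathbf g)^T\mathbf Q\mathbf f+\boldsymbol\xi^T\mathbf Q\mathbf f=O_{\mathbb P}(nh^{2\alpha}+\sqrt n\,h^\alpha).$$
This proves (ii).

For (iii), (7) and the Cauchy–Schwarz inequality show that $\|\mathbf R\|_2\ge\sqrt n/C$ with high probability. When $\mathbf R\ne0$, the variable $\mathbf R^T\boldsymbol\nu/(\sigma\|\mathbf R\|_2)$ is conditionally standard normal. Lemma 6 gives $\|\mathbf Q\mathbf Y\|_2^2=N\sigma^2+o_{\mathbb P}(n)$. Hence (6) yields
$$T=\frac{\theta\,\mathbf R^T\boldsymbol\xi+\mathbf R^T\boldsymbol\nu}{\sigma\|\mathbf R\|_2}+o_{\mathbb P}(1).$$
This settles the case $\theta=0$. If $g\in\mathcal F$, then $\|\mathbf R\|_2^2=n\mathbb E\xi^2+o_{\mathbb P}(n)$, and (7) identifies the shift. ∎

### A.2 Proof of Theorem 3

From here on, bold letters refer to all $n$ observations.

#### A.2.1 Preliminaries

In both parts we take
$$a=(2\pi\omega)^{-\alpha}/4. \tag{8}$$
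Let $\varrho=\|w\|_2\in[0.9,1.1]$. The link under $P_w$ is $u(t)=\varrho t+a\cos(2\pi\omega\varrho t)$. Since $2\pi\omega a\le1/4$, we have $1/2\le u'\le2$. The inequality $\min(2,x)\le2x^{\alpha-1}$ gives
$$|u'(t)-u'(t')|\le2\pi\omega a\varrho\,\min(2,\,2\pi\omega\varrho|t-t'|)\le|t-t'|^{\alpha-1}.$$
So $u\in\mathcal U$.

Under both $P_w$ and $\bar P_w$ the errors have conditional variance at least $3/4$ and sub-Gaussian variance proxy at most $1+a^2$. The other moments in (A) are at most $4$. Under $\bar P_w$, the density of $V$ given $X$ is $1+bX\cos(2\pi v)$, so $\mathbb E\{\cos(2\pi V)\mid X\}=bX/2$. Thus $P_w\in\mathcal P_0$ and $\bar P_w\in\mathcal P(ab/2)$.

We shall use Gaussian priors under which $\|w\|_2\to1$ in probability. Conditioning them on $0.9\le\|w\|_2\le1.1$ changes (3) by $o(1)$, so we work with the unconditioned priors.

Let $q_v$ be the density of an independent pair $(X,Y')$, where $X\in\{-1,1\}$ has mean $b\cos(2\pi v)$ and $Y'\sim\mathcal N(a\cos(2\pi v),1/2)$. Put $\tau^2=1/(10n)$. The next lemma shows that a noisy copy of $w$ is enough to supply the linear part of $Y$.

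**Lemma 7.** *Let $w\sim\pi$, and let $\mathbf Z$ be an independent standard Gaussian matrix. Let the phases be either $V_i=\omega w^TZ_i$, or i.i.d. uniform and independent of $(w,\mathbf Z)$. Given these, draw $(X_i,Y_i')\sim q_{V_i}$ independently. Let $H=w+\tau G$, with $G\sim\mathcal N_p(0,I)$ independent of all the above. Draw*
$$\mathbf Y\sim\mathcal N_n\big(\mathbf Y'+\mathbf ZH,\ \mathbf I/2-\tau^2\mathbf Z\mathbf Z^T\big), \tag{9}$$
*setting $\mathbf Y=0$ instead if $\|\mathbf Z\|_{\rm op}^2>1.1n$. Then the law of $(\mathbf X,\mathbf Y,\mathbf Z)$ is within $o(1)$ in total variation of $\int P_w^{\otimes n}d\pi$ in the first case, and of $\int\bar P_w^{\otimes n}d\pi$ in the second.*

*Proof.* Since $p=o(n)$, we have $\|\mathbf Z\|_{\rm op}^2\le1.1n$ with high probability. On this event $\mathbf Y-\mathbf Y'-\mathbf Zw$ is the sum of $\tau\mathbf ZG$ and the noise in (9). It is therefore $\mathcal N_n(0,\mathbf I/2)$ given $(w,\mathbf Z,\mathbf V,\mathbf X,\mathbf Y')$. This agrees with (2). ∎

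#### A.2.2 Proof of part (i)

Take $\omega=\ell/\Delta$, $b=\Delta/\ell$ and $\pi=\mathcal N_p(0,I/p)$. Then $ab/2\ge c(\Delta/\ell)^{\alpha+1}\ge c\,\ell^{-3}\Delta^{\alpha+1}$, and $n(a^2+b^2)\le2p/\ell^2$.

The step (9) does not use $w$. By Lemma 7 it therefore suffices to show that the two laws of $(H,\mathbf Z,\mathbf X,\mathbf Y')$ are within $o(1)$ in total variation. The law of $H$ is the same in both cases. Given $H$, the vector $w$ is Gaussian with covariance $\tau_0^2I$, where $\tau_0^{-2}=p+10n\le11n$.

Put $\bar q=\int_0^1q_v\,dv$ and $\Gamma(v,v')=\int q_vq_{v'}/\bar q$. The $\chi^2$-divergence of the first conditional law given $H$ from the second satisfies
$$1+\chi^2=\mathbb E_{w,w'}\Big[\big\{\mathbb E_Z\,\Gamma(\omega w^TZ,\omega w'^TZ)\big\}^n\Big], \tag{10}$$
where $w$ and $w'$ are independent draws from the law of $w$ given $H$.

The function $\Gamma$ is non-negative and periodic, and it integrates to one over $[0,1)^2$. The Cauchy–Schwarz and Jensen inequalities give
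$$\sup\Gamma\le\sup_{v,v'}\int\frac{q_v^2}{q_{v'}}\le\Big(1+\frac{4b^2}{1-b^2}\Big)e^{8a^2}\le e^{8(a^2+b^2)}. \tag{11}$$

Let $E$ be the event that each of $w$ and $w'$ is at distance at least $\Delta/7$ from the line spanned by the other. Given $w'$, the squared distance of $w$ from $\mathbb Rw'$, divided by $\tau_0^2$, is non-central $\chi^2_{p-1}$. As $\tau_0\sqrt p/2\ge\Delta/7$, a Chernoff bound gives
$$\mathbb P(E^c)\le2\,\mathbb P(\chi^2_{p-1}\le p/4)\le2e^{-p/4}.$$

On $E$ we have $\omega\|jw+j'w'\|_2\ge\ell\max(|j|,|j'|)/7$ for all integers $j,j'$. The Fourier coefficients of the law of $(\omega w^TZ,\omega w'^TZ)\bmod1$ are $\exp(-2\pi^2\omega^2\|jw+j'w'\|_2^2)$. This law thus has a density bounded by
$$1+\sum_{i\ge1}8i\exp(-2\pi^2i^2\ell^2/49)=1+o(1/n).$$
So the inner expectation in (10) is at most $1+o(1/n)$ on $E$. Using (11) on $E^c$, we obtain
$$1+\chi^2\le\{1+o(1/n)\}^n+2\exp(-p/4+16p/\ell^2)=1+o(1),$$
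uniformly in $H$. This proves (i). ∎

#### A.2.3 Proof of part (ii)

We may assume $\eta<\kappa$. Put
$$k=\lceil n^{\eta/2}\rceil,\qquad r=\Delta/\ell,\qquad\omega=\sqrt k/r,\qquad b=1/2 .$$
Then $k\le p$, and (8) gives $\theta_n=a/4\ge c\Delta^\alpha/(k\ell^2)\ge n^{-\eta}\Delta^\alpha$. Choose the integer $c$ in (L) so that $k^c\ge n^2$, and keep the first $n$ pairs $(W_i,U_i)$ of the input. We transform them as follows.

1. Append $p-k$ independent standard normal coordinates to each $W_i$, and multiply all the resulting vectors by one uniformly random orthogonal matrix $O$. Call the results $Z_i$.
2. Draw $w_0\sim\mathcal N_p(0,I/p)$ and $G_1\sim\mathcal N_p(0,I)$. Put
$$V_i=\omega w_0^TZ_i+U_i\bmod1,\qquad H=(1+r^2)w_0+\tau_1G_1,$$
where $\tau_1^2=\tau^2-(r^2+r^4)/p$. Since $r^2/p=1/(n\ell^2)$, we have $\tau_1^2\ge\tau^2/2$.
3. Draw $(X_i,Y_i')\sim q_{V_i}$ and form $\mathbf Y$ by (9).

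This takes time polynomial in $k$. We analyse it in exact arithmetic. With high probability each step has a polynomially bounded Lipschitz constant, and the continuous outputs have bounded marginal densities. Hence polynomially many extra digits reproduce the law of the rounded output up to $o(1)$.

Let $\tilde G\sim\mathcal N_p(0,I)$ be independent of $(w_0,G_1)$, and put $\tilde w=w_0+r\tilde G/\sqrt p$. Then
$$H-\tilde w=r^2w_0-r\tilde G/\sqrt p+\tau_1G_1 .$$
This vector has covariance $\tau^2I$, and its covariance with $\tilde w$ is $(r^2/p-r^2/p)I=0$. Thus $(\tilde w,H)$ has the joint law required in Lemma 7, with $\pi=\mathcal N_p(0,(1+r^2)I/p)$.

*Uniform input.* The $V_i$ are i.i.d. uniform and independent of $(\mathbf Z,w_0,G_1)$. Take $\tilde G$ independent of everything else. Lemma 7 shows that the output is within $o(1)$ of $\int\bar P_w^{\otimes n}d\pi$.

*Planted input.* The vector $\bar{\mathsf s}=O(\mathsf s,0)$ is uniform on the unit sphere of $\mathbb R^p$. The matrix $\mathbf Z$ is standard Gaussian given $(O,\mathsf s)$, and so is independent of $\bar{\mathsf s}$. Put $w=w_0+r\bar{\mathsf s}$. Since $\omega r=\sqrt k$ and $\bar{\mathsf s}^TZ_i=\mathsf s^TW_i$,
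$$V_i=\omega w^TZ_i+e_i\bmod1 .$$
The output is therefore generated from $(w,H)$ by a fixed Markov kernel.

We claim that the laws of $(w,H)$ and $(\tilde w,H)$ are within $O(1/\ell)$ in total variation. Couple them by taking $\tilde G$ to have direction $\bar{\mathsf s}$, and put $d=r\tilde G/\sqrt p-r\bar{\mathsf s}$. Given $\tilde G$, the pair $(w,H)$ is a function of $(w_0,G_1)$. The pair $(\tilde w,H)$ is the same function of
$$\big(w_0+d,\ G_1-(1+r^2)d/\tau_1\big).$$
This Gaussian shift changes the law by at most
$$\tfrac12\|d\|_2\{p+(1+r^2)^2/\tau_1^2\}^{1/2}\le C\sqrt n\,\|d\|_2$$
in total variation. Moreover,
$$\mathbb E\|d\|_2=\frac r{\sqrt p}\,\mathbb E\big|\|\tilde G\|_2-\sqrt p\big|\le\frac{\sqrt2}{\sqrt n\,\ell}.$$
The claim follows.

The total variation distance between $q_v$ and $q_{v'}$ is at most $C|v-v'|$. Deleting all the $e_i$ thus costs at most $Cnk^{-c}\le C/n$. By Lemma 7, the output is within $o(1)$ of $\int P_w^{\otimes n}d\pi$.

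Suppose that polynomial-time tests violate (3), so that the integral is bounded away from zero for infinitely many $n$. For each of the corresponding values of $k$, supply one such $n$ as advice, and apply $\phi_n$ to the output above. This distinguishes planted from uniform inputs with an advantage that does not tend to zero, contrary to (L). ∎

### A.3 Proof of Theorem 1

The upper bounds follow from Theorem 2, since
$$\ell h^{\alpha+1}\le\ell^7\Delta^{\alpha+1},\qquad \ell h^\alpha\le\ell^5\Delta^\alpha,\qquad \ell h^{2\alpha}\le\ell^9\Delta^{2\alpha}.$$

For the term $n^{-1/2}$ in the lower bounds, let $X$ be a fair coin and $Y\sim\mathcal N(\theta X,1)$ given $X$, with $(X,Y)$ independent of $Z$. By Pinsker's inequality, the laws of the sample at $\theta=0$ and at $\theta=(1-2\delta)/\sqrt n$ are within $(1-2\delta)/2$ in total variation. Detection would require a difference in rejection probabilities of at least $1-2\delta-o(1)$.

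The other terms follow from Theorem 3, applied with $\eta/2$ in part (ii). For each $n$ we use whichever construction gives the larger effect. ∎

### A.4 Proof of Theorem 4

Assume $\eta<\kappa$. For a sample size $n_j$, let $\omega_j$ be the frequency in Section A.2.3, and put $a_j=2^{-j}(2\pi\omega_j)^{-\alpha}/4$. Define
$$u_j(t)=t+\sum_{i<j}a_i\cos(2\pi\omega_it),\qquad u=\lim_ju_j .$$
Choose $n_1<n_2<\cdots$ inductively, so large that $\omega_j\ge1$, $\log n_j\ge\max(2^j,\|u_j''\|_\infty)$ and, for $j\ge2$, $a_j\le2^{-j}/n_{j-1}$.

The calculation following (8) shows that $u\in\mathcal U$, and that $u'$ and all the $u_j'$ take values in $[3/4,5/4]$. Fix $n=n_j$, and put $a=a_j$, $b=1/2$ and $\theta_n=a/4$. For large $j$ we have $\theta_n\ge c\Delta^\alpha/(k\ell^3)\ge n^{-\eta}\Delta^\alpha$. The terms of $u$ with index above $j$ have total size at most $1/n$. Omitting them changes the law of the sample by $o(1)$.

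We first extend Lemma 7 to the base link $u_j$. Let $H=w+\tau G$ as there, and put $\mathbf D_x=\mathrm{diag}\{u_j'(x^TZ_i)\}$. On the event $\|\mathbf Z\|_{\rm op}^2\le1.1n$, draw
$$\mathbf Y''\sim\mathcal N_n\big(u_j(\mathbf ZH),\ \mathbf I/2-\tau^2\mathbf D_H\mathbf Z\mathbf Z^T\mathbf D_H\big). \tag{12}$$
Given $(w,\mathbf Z,G)$, compare this with
$$\mathcal N_n\big(u_j(\mathbf Zw)+\tau\mathbf D_w\mathbf ZG,\ \mathbf I/2-\tau^2\mathbf D_w\mathbf Z\mathbf Z^T\mathbf D_w\big).$$
Integrating $G$ out of the latter gives $\mathcal N_n(u_j(\mathbf Zw),\mathbf I/2)$.

Both covariance matrices are at least $\mathbf I/4$. Put $\mu=\tau\|\mathbf ZG\|_\infty=O_{\mathbb P}(\Delta\sqrt\ell)$. Since $|u_j''|\le\ell$, the means differ by at most $\sqrt n\,\ell\mu^2$ in Euclidean norm. The covariances differ by at most $C\ell\mu\sqrt p$ in Frobenius norm. Both quantities are $O_{\mathbb P}(\ell^2p/\sqrt n)=o_{\mathbb P}(1)$, as $\kappa<1/2$. The Kullback–Leibler divergence between the two Gaussian laws is bounded by a constant times the sum of their squares. Up to $o(1)$ in total variation, $\mathbf Y''$ is therefore $u_j(\mathbf Zw)$ plus independent $\mathcal N_n(0,\mathbf I/2)$ noise.

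Now carry out steps 1 and 2 of Section A.2.3, draw $\mathbf Y''$ by (12), and output $(\mathbf X,\mathbf Y'+\mathbf Y'',\mathbf Z)$. We consider two ways of generating the pairs $(X_i,Y_i')$:

- **(a)** from $q_{V_i}$;
- **(b)** with $X_i$ an independent fair coin and $Y_i'\sim\mathcal N(\theta_nX_i+a\cos(2\pi V_i),1/2)$.

On planted input, the argument of Section A.2.3 shows that (a) is within $o(1)$ of a mixture of the null laws in the theorem. It also shows that (b) is within $o(1)$ of a mixture of the stated alternatives. By (L), for each of (a) and (b), replacing planted by uniform input changes the rejection probability of a polynomial-time test by $o(1)$. It remains to compare (a) and (b) on uniform input.

There the pairs $(X_i,Y_i')$ are i.i.d. and independent of $(\mathbf Z,\mathbf Y'')$, and $X_i$ is fair in both cases. Given $X_i$, the variable $\sqrt2(Y_i'-\theta_nX_i)$ is in both cases a standard normal plus an independent shift $\Xi$ with $\mathbb E\,\Xi=0$ and $|\Xi|\le3a$. We use the standard moment comparison for Gaussian mixtures. The density of such a mixture relative to $\mathcal N(0,1)$ is
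$$\mathbb E\,e^{y\Xi-\Xi^2/2}=\sum_{i\ge0}\frac{\mathbb E\,\Xi^i}{i!}\mathrm{He}_i(y),$$
where the $\mathrm{He}_i$ are the Hermite polynomials. By Jensen's inequality this is at least $e^{-9a^2/2}$. By orthogonality, the $\chi^2$-divergence between the two mixtures is at most
$$e^{9a^2/2}\sum_{i\ge2}\frac{4(3a)^{2i}}{i!}=O(a^4).$$
Since $na^4\le n\Delta^4=p^2/n\to0$, the two outputs are within $o(1)$ in total variation. ∎

### A.5 Proof of Theorem 5

For the lower bounds, use the constructions above in dimension $s$ and append $p-s$ independent standard normal covariates. This takes polynomial time because $p\le n^A$.

For the upper bounds it suffices to verify Lemma 6, as the rest of Section A.1 uses nothing else about $\mathcal F$, $\mathcal V$ or $\mathcal A$.

Now $\dim\mathcal V\le2J=o(n)$. The representation (4) holds with $\varphi_j(x)=\{u(jh+xh)-u(jh)\}/h$, which vanishes at zero and is $K$-Lipschitz. This gives (a).

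Taking a union over the supports of $b$, the entropy bound becomes $C(J+s)/t+s\log p$. The expectation in (5) is then at most
$$Ch\sqrt{n(J+s\ell)}\le C(\sqrt{n\ell h}+nh^2)\le C\Lambda/\ell,$$
where $C$ may depend on $A$. This gives (b).

For (c), constants are removed by $\mathbf Q$. If $f(z)=u(\beta^Tz)$, then $Y$ is sub-Gaussian, so the coordinates of $ZY$ are sub-exponential. Bernstein's inequality and a union bound give
$$t_n:=\|v-\lambda\beta\|_\infty=O_{\mathbb P}(\sqrt{\ell/m}).$$
Each retained coordinate of $v$ has error at most $t_n$. If a coordinate $i$ in the support of $\beta$ is discarded, then some coordinate outside the support is retained, and so $|\lambda\beta_i|\le2t_n$. The truncated vector is thus within $\sqrt{5s}\,t_n$ of $\lambda\beta$.

It follows that $\|\hat\beta^Y-\beta\|_2=O_{\mathbb P}(\Delta\ell)$ and $\|\mathbf Z(\hat\beta^Y-\beta)\|_\infty=O_{\mathbb P}(\Delta\ell^{3/2})=o_{\mathbb P}(h)$. The remainder of (c) is unchanged. ∎
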